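# SHARP BOUNDS FOR THE RADIUS OF SOLVABILITY OF MONOTONE SEMI-AFFINE VARIATIONAL INEQUALITIES ON CONES AND LINE-FREE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the smallest perturbation of the data that leaves a monotone semi-affine variational inequality without solutions. For closed convex subsets of $R^n_+$ and entrywise perturbations, a single rank-one test direction determines this radius up to the sharp factor $3+2\sqrt2$. The estimate extends, with a geometric constant, to every norm and every line-free closed convex set. On any nonzero closed convex cone and in any norm, the radius lies between $(\sqrt{N+\delta}-\sqrt N)^2$ and $\delta$, where $N$ is the norm of the data and $\delta$ is the distance to infeasibility. Both bounds are attained. The entrywise radius of a monotone linear complementarity problem can be approximated within a constant factor in polynomial time. Unless P = NP, this becomes impossible when one variable is free.

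*2020 Mathematics Subject Classification.* 49J40, 90C31, 90C33, 90C60.

*Key words and phrases.* Semi-affine variational inequality, radius of solvability, distance to infeasibility, copositive plus matrix, hardness of approximation.

## 1. Introduction

Given a nonempty closed convex set $\Delta\subset R^n$ and data $(M,q)\in R^{n\times n}\times R^n$, the *semi-affine variational inequality* $\mathrm{VI}(M,q,\Delta)$ asks for a point $x$ with

$$x\in\Delta,\qquad \langle Mx+q,y-x\rangle\ge0\quad\forall y\in\Delta. \tag{1.1}$$

It is *monotone* if $M$ is positive semidefinite, not necessarily symmetric. If $\Delta$ is a cone $K$ with positive dual cone $K^*$, then (1.1) reads

$$x\in K,\qquad Mx+q\in K^*,\qquad \langle Mx+q,x\rangle=0.$$

Such a problem is *feasible* if the first two conditions can be met. For $K=R^n_+$ we write $\mathrm{LCP}(M,q)$.

Robinson [16], Gowda and Seidman [8], and Gowda and Pang [7] related the stability of (1.1) to the boundedness of its solution set. Tam [18] treated the case where $M$ is positive semidefinite, and also the case, left open in [8], where $M$ is copositive plus on a cone $\Delta$. In both he proved that the solution set is nonempty and bounded exactly when, for some $\varepsilon>0$, all problems with data within $\varepsilon$ of $(M,q)$ are solvable. The perturbed matrices are arbitrary, and $\varepsilon$ is obtained by contradiction. This suggests the following question.

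*How large is the best $\varepsilon$ in Tam's theorems, which perturbations come close to it, and can it be computed?*

We call the best $\varepsilon$ the *radius of solvability* and denote it by $\rho$. The papers above, and extensions to polynomial maps such as [9], give conditions for stability without determining this radius. The closest quantitative notion is Renegar's distance to infeasibility $\delta$ [15], whose computation was studied by Freund and Vera [6]. It gives only the upper bound $\rho\le\delta$, because a perturbed problem need not be monotone and can be feasible without being solvable. The radius theorem of Dontchev, Lewis and Rockafellar [4] concerns regularity at one given solution. Hladík [10] studied when an interval matrix stays in a given matrix class, a question that does not involve $q$. We know of no earlier two-sided estimate of $\rho$ for general monotone problems.

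We give two sharp estimates. In its simplest case the first says the following, with $e=(1,\dots,1)^T$.

*If $M$ is positive semidefinite, $t>0$, and $\mathrm{LCP}(M-tee^T,q-te)$ is solvable, then so is every LCP whose data differ from $(M,q)$ by less than $(3-2\sqrt2)t$ in each entry.*

The second says that, for normalized monotone problems on cones, $\rho$ is at least of order $\delta^2$. We also prove that once a free variable is allowed, no polynomial-time estimate of the entrywise radius improves the exponent 2, unless P = NP. The existence proofs combine truncation, as in [18], with the classical device of bounding solutions of a monotone problem by means of a strictly feasible point (see [13]). What is new is the choice of the comparison point and of the truncation level.

From now on $\|\cdot\|$ is any norm on $R^n$, and $\|\cdot\|_*$ is its dual. Put

$$\|M\|=\max_{\|x\|\le1}\|Mx\|_*,\qquad \|(M,q)\|=\max\{\|M\|,\|q\|_*\},$$

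so that $\|Mx+q\|_*\le\|(M,q)\|(1+\|x\|)$. The Euclidean norm gives the setting of [18]. The $\ell_1$-norm gives the *entrywise setting*, in which $\|(M,q)\|$ is the largest modulus of an entry. Define

$$\rho=\inf\{\|(E,p)\|:\ \mathrm{VI}(M+E,q+p,\Delta)\text{ has no solution}\}.$$

For a cone, $\delta$ is defined in the same way with "is infeasible" in place of "has no solution". We write $F(x)=Mx+q$ and $s_+=\max\{s,0\}$.

## 2. Perturbation results

The first theorem uses a vector $e$ and a number $c>0$ such that

$$\|e\|_*\le1,\qquad h(x):=1+\langle e,x\rangle\ge c(1+\|x\|)\quad\forall x\in\Delta. \tag{2.1}$$

Such a pair exists whenever $\Delta$ contains no line: take a small multiple of a functional that is positive on all nonzero recession directions. For $\Delta\subset R^n_+$ in the entrywise setting, $e=(1,\dots,1)^T$ and $c=1$ will do. With $\sup\emptyset=0$, put

$$\tau=\sup\{t\ge0:\ \mathrm{VI}(M-tee^T,q-te,\Delta)\text{ is solvable}\}.$$

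**Theorem 2.1.** *If $M$ is positive semidefinite and (2.1) holds, then*

$$(3-2\sqrt2)\,c^2\tau\le\rho\le\tau.$$

*If moreover $M$ and $E$ are symmetric and $\|(E,p)\|<(\sqrt2-1)c^2\tau$, then the function $\frac12\langle(M+E)x,x\rangle+\langle q+p,x\rangle$ has a local minimizer on $\Delta$. Neither $3-2\sqrt2$ nor $\sqrt2-1$ can be increased, even for $n=2$ and $c=1$.*

**Theorem 2.2.** *Let $\Delta$ be a nonzero closed convex cone, let $M$ be positive semidefinite, and put $N=\|(M,q)\|$. Then $\delta\le N$ and*

$$\big(\sqrt{N+\delta}-\sqrt N\big)^2\le\rho\le\delta.$$

*In the entrywise setting, each bound is attained by a monotone LCP for any prescribed values $0<\delta\le N$.*

To *approximate $\rho$ within $\gamma$* means to compute a rational $r$ with $r\le\rho\le\gamma r$. An *estimate of exponent $\kappa\ge1$* is a polynomial-time algorithm that, for data with $\|(M,q)\|=1$, returns a rational $r\ge0$ with $r^\kappa/C\le\rho\le r$, where $C$ is a constant.

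**Theorem 2.3.** *Consider rational data in the entrywise setting.*

(a) *For monotone LCPs, $\rho$ can be approximated in polynomial time within any fixed $\gamma>3+2\sqrt2$.*

(b) *For some $\gamma_0>1$, approximating $\rho$ within $\gamma_0$ is NP-hard for monotone LCPs, even with $q=0$.*

(c) *For monotone problems on $R\times R^{n-1}_+$ there is an estimate of exponent 2. Unless* P = NP, *there is none of smaller exponent.*

(d) *For LCPs with a strictly copositive matrix there is no estimate of any exponent, unless* P = NP.

**Remark 2.1.** A point $x$ solves the test problem for $t$ if and only if it solves $\mathrm{VI}(M,q-se,\Delta)$ with $s=th(x)$. Thus $\tau$ is determined by a one-parameter family of monotone problems:

$$\tau=\sup\{s/h(x):\ s\ge0,\ x\text{ solves }\mathrm{VI}(M,q-se,\Delta)\}. \tag{2.2}$$

**Remark 2.2.** One also has $c=1$ for sets of positive semidefinite matrices with the trace norm and $e=I$. In the Euclidean norm one can take $c^2=1/2$ for the Lorentz cone, but only $c^2=1/n$ for $R^n_+$. Theorem 2.2 involves no such constant.

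We need two lemmas. The first is Renegar's formula [15], with a short proof for our norms.

**Lemma 2.1.** *Let $\Delta=K$ be a nonzero closed convex cone, and put*

$$\varphi(v)=\max\Big\{\langle q,v\rangle,\ \max_{x\in K,\ \|x\|\le1}\langle Mx,v\rangle\Big\}.$$

*Then $\delta=\min\{\varphi(v):v\in K,\ \|v\|=1\}$. In particular, $\delta\le\|(M,q)\|$.*

*Proof.* Take a unit vector $v\in K$ and put $d=\varphi(v)\ge0$. The closed convex set $\{u:\|u\|_*\le d\}-K^*$ has support function $d\|x\|$ on $K$ and $+\infty$ elsewhere, so it contains $M^Tv$. Hence there is $u$ with $\|u\|_*\le d$ and $\langle Mx,v\rangle\le\langle u,x\rangle$ on $K$. Choose $w$ with $\|w\|_*=\langle w,v\rangle=1$. For $d'>d$,

$$\langle(M-wu^T)x+q-d'w,v\rangle<0\quad\forall x\in K.$$

These data are infeasible, and so $\delta\le d$.

Conversely, let $(M+E,q+p)$ be infeasible. Separating $q+p$ from the convex cone $K^*-(M+E)K$, we obtain a unit vector $v\in K$ with $\langle q+p,v\rangle\le0$ and $\langle(M+E)x,v\rangle\le0$ on $K$. Then $\varphi(v)\le\|(E,p)\|$. □

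**Lemma 2.2.** *Let $\Delta=K$ be a nonzero closed convex cone and $N=\|(M,q)\|$. Suppose that $0\le\alpha<\delta$, $\Lambda\ge0$, and*

$$\langle M(x-a),x-a\rangle\ge-\alpha\|x\|\|a\|-\Lambda\|a\|^2\quad\forall x,a\in K. \tag{2.3}$$

*Then $\rho\ge\big(\sqrt{L+\delta-\alpha}-\sqrt L\big)^2$, where $L=N+\Lambda$.*

*Proof.* Let $\varepsilon>0$ be smaller than the asserted bound, and let $\|(E,p)\|\le\varepsilon$. We can choose $d$ with

$$\alpha+\varepsilon+2\sqrt{L\varepsilon}<d<\delta. \tag{2.4}$$

Put $F'(x)=F(x)+Ex+p$ and $\lambda=\sqrt{L/\varepsilon}$. Since $\varepsilon<\delta\le N$, we have $\lambda>1$.

For a unit vector $v\in K$, consider the convex set

$$U(v)=\{a\in K:\ \langle F(a),v\rangle>d(1+\|a\|)\}.$$

By Lemma 2.1, $\varphi(v)>d$. So $U(v)$ contains either $0$ or a large multiple of a maximizer in the definition of $\varphi(v)$. For fixed $a$, the condition $a\in U(v)$ is open in $v$. A finite partition of unity therefore gives a continuous selection $a_0(v)\in U(v)$. On $K$ define $a(0)=0$ and

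$$a(x)=\min\Big\{1,\frac{\|x\|}{\lambda-1}\Big\}\,a_0\Big(\frac{x}{\|x\|}\Big),\qquad r(x)=\lambda(1+\|a(x)\|)-1.$$

Both maps are continuous and bounded, and $r(x)\ge\lambda-1$.

Let $P$ be the Euclidean projection onto $K_1=\{x\in K:\|x\|\le1\}$. The continuous map

$$x\mapsto r(x)\,P\Big(\frac{x-F'(x)}{r(x)}\Big)$$

sends $(\sup r)K_1$ into itself. By Brouwer's theorem it has a fixed point $x$, which means that

$$x\in r(x)K_1,\qquad\langle F'(x),y-x\rangle\ge0\quad\forall y\in r(x)K_1. \tag{2.5}$$

Suppose that $\|x\|=r(x)$. Write $a=a(x)$ and $H=1+\|a\|$. Then $1+\|x\|=\lambda H$, $a\in U(x/\|x\|)$ and $\|a\|\le r(x)$. Using (2.5) with $y=a$, and (2.3), we get

$$\begin{aligned}\langle F(a),x-a\rangle&\le\langle Ex+p,a-x\rangle-\langle M(x-a),x-a\rangle\\&\le\big(\varepsilon\lambda(\lambda+1)+\alpha\lambda+\Lambda\big)H^2.\end{aligned}$$

On the other hand, since $d<N$,

$$\langle F(a),x-a\rangle>dH(\lambda H-1)-NH(H-1)\ge(d\lambda-N)H^2.$$

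Together these give $d<\alpha+\varepsilon+\varepsilon\lambda+L/\lambda=\alpha+\varepsilon+2\sqrt{L\varepsilon}$, contrary to (2.4).

Hence $\|x\|<r(x)$. The inequality in (2.5) then holds for all $y\in K$ near $x$, and by convexity for all $y\in K$. □

**Remark 2.3.** Lemma 2.2 also gives an explicit $\varepsilon$ in Tam's answer to the Gowda–Seidman problem. Put $S=(M+M^T)/2$. Let $M$ be copositive plus on $K$, that is, $\langle Mx,x\rangle\ge0$ on $K$ with equality only if $Sx=0$. If the solution set is nonempty and bounded, then $\delta>0$ by [18, Theorem 2.1 and Lemma 2.1] and the formula for $\delta$ above. For any $\alpha\in(0,\delta)$, the number

$$\Lambda=\sup\{\|Sx\|_*^2/\langle Mx,x\rangle:\ x\in K,\ \|x\|=1,\ 2\|Sx\|_*\ge\alpha\}$$

is finite by compactness. The left side of (2.3) is at least $\langle Mx,x\rangle-2\|Sx\|_*\|a\|$. This is at least $-\alpha\|x\|\|a\|$ if $2\|Sx\|_*\le\alpha\|x\|$, and at least $-\Lambda\|a\|^2$ otherwise. Thus (2.3) holds.

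*Proof of Theorem 2.1.* For $t>\tau$ the test problem is unsolvable, and $\|(tee^T,te)\|\le t$. Hence $\rho\le\tau$.

For the other estimates we may assume $\tau>0$. Let $a$ solve the test problem for some $t>0$, and put $H=h(a)$. Then

$$\langle F(a),y-a\rangle\ge tH\big(h(y)-H\big)\quad\forall y\in\Delta. \tag{2.6}$$

Let $\lambda=1+\sqrt2$ and $D=\{y\in\Delta:h(y)\le\lambda H\}$. This convex set contains $a$ and is compact by (2.1). Put $\varepsilon=\|(E,p)\|$.

By the Hartman–Stampacchia theorem [11, Chap. I, Theorem 3.1], a variational inequality with a continuous map on a nonempty compact convex set is solvable. Let $x$ solve $\mathrm{VI}(M+E,q+p,D)$. If $h(x)=\lambda H$, then (2.6), monotonicity and (2.1) give

$$\begin{aligned}t(\lambda-1)H^2&\le\langle F(a),x-a\rangle\le\langle F(x),x-a\rangle\le\langle Ex+p,a-x\rangle\\&\le\varepsilon(1+\|x\|)(\|x\|+\|a\|)\le\varepsilon c^{-2}\lambda(\lambda+1)H^2.\end{aligned}$$

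Since $(\lambda-1)/(\lambda(\lambda+1))=3-2\sqrt2$, this is impossible when $\varepsilon<(3-2\sqrt2)c^2t$. For such $\varepsilon$ we have $h(x)<\lambda H$. Then $D$ is a neighbourhood of $x$ in $\Delta$, and by convexity $x$ solves $\mathrm{VI}(M+E,q+p,\Delta)$.

Now let $M$ and $E$ be symmetric, and put

$$f(y)=\tfrac12\langle My,y\rangle+\langle q,y\rangle,\qquad g(y)=\tfrac12\langle Ey,y\rangle+\langle p,y\rangle.$$

On $\Delta$ we have $|g(y)|\le\frac\varepsilon2(1+\|y\|)^2\le\frac\varepsilon2c^{-2}h(y)^2$. Let $x$ minimize $f+g$ on $D$. If $h(x)=\lambda H$, then (2.6) and the convexity of $f$ give

$$t(\lambda-1)H^2\le f(x)-f(a)\le g(a)-g(x)\le\tfrac\varepsilon2c^{-2}(1+\lambda^2)H^2.$$

Since $2(\lambda-1)/(1+\lambda^2)=\sqrt2-1$, this is impossible when $\varepsilon<(\sqrt2-1)c^2t$. For such $\varepsilon$, the point $x$ is a local minimizer on $\Delta$.

Taking the supremum over the admissible $t$ proves both estimates. Their sharpness is shown in Examples 3.1 and 3.2. □

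*Proof of Theorem 2.2.* An infeasible problem has no solution, so $\rho\le\delta$. Lemma 2.1 gives $\delta\le N$. The lower bound is trivial if $\delta=0$, and otherwise it is Lemma 2.2 with $\alpha=\Lambda=0$. Equality cases are given in Example 3.1. □

*Proof of Theorem 2.3.* Here $\|\cdot\|$ is the $\ell_1$-norm and $e=(1,\dots,1)^T$.

**(a)** Fix a rational $\eta\in(0,1)$. By Theorem 2.1, it suffices to compute $\tilde\tau$ with $\tau/(1+\eta)^2\le\tilde\tau\le\tau$.

The pairs $(x,s)$ in (2.2) form a union of polyhedra in $R^{n+1}_+$, one for each complementarity pattern. By [17, Theorem 10.2] we can compute an integer $B$ of polynomial bit length with two properties. The nonzero coordinates of the vertices of these polyhedra lie in $[1/B,B]$, and their extreme rays have integer generators $(d,\sigma)$ with coordinates at most $B$. Each such generator has $d\ne0$, because $Md\ge\sigma e$.

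Suppose $\tau>0$. The function $s/(1+\|x\|)$ is linear-fractional on each polyhedron. So $\tau$ is either its value at a vertex or the number $\sigma/\|d\|$ for an extreme ray. In the second case, add $T(d,\sigma)$ to a vertex of the same polyhedron, where $T=(1+nB)/\eta$. In both cases we obtain a pair $(x^*,s^*)$ from (2.2) with

$$\frac{s^*}{1+\|x^*\|}\ge\frac{\tau}{1+\eta},\qquad\frac1B\le s^*\le B(1+T).$$

The algorithm examines the polynomially many numbers $s_k=(1+\eta)^k/(2B)$, $k\ge0$, that do not exceed $B(1+T)$. A feasible monotone LCP is solvable [3, Theorem 3.1.2], and a solution can be found in polynomial time by convex quadratic programming [12]. Compute a solution $x^k$ of $\mathrm{LCP}(M,q-s_ke)$ whenever this problem is feasible. Let $\tilde\tau$ be the largest ratio $s_k/(1+\|x^k\|)$, or $0$ if there is none. By (2.2), $\tilde\tau\le\tau$.

If $\tau>0$, choose $k$ with $s_k<s^*\le(1+\eta)s_k$. Then $x^*$ is feasible for the $k$th problem, so $x^k$ exists. Adding the two variational inequalities gives

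$$(s^*-s_k)\langle e,x^*-x^k\rangle\ge\langle M(x^*-x^k),x^*-x^k\rangle\ge0.$$

Thus $\|x^k\|\le\|x^*\|$, and $\tilde\tau\ge\tau/(1+\eta)^2$.

**(b)** We reduce from the maximum cut problem, as Poljak and Rohn [14] did for the radius of nonsingularity. For graphs of maximum degree three, it is NP-hard to approximate the size $\omega$ of a maximum cut within some constant greater than 1 [1].

Take such a graph with $k$ vertices, $m$ edges and no isolated vertex. Let $\xi$ have coordinates $x_i,y_i$ for each vertex and $z_{ij}$ for each ordered pair of adjacent vertices. Define $M$ by letting the corresponding coordinates of $M\xi$ be

$$x_i,\qquad y_i+x_i,\qquad16z_{ij}+2(x_i-x_j).$$

This matrix is positive semidefinite, since the degree bound gives

$$\langle M\xi,\xi\rangle\ge\frac34\sum_ix_i^2-\frac1{16}\sum_{(i,j)}(x_i-x_j)^2\ge0.$$

For $\sigma=(\sigma_i,\sigma_i',\sigma_{ij})$, the problem $\mathrm{LCP}(M,-\sigma)$ has the unique solution $\Xi(\sigma)$ given by

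$$x_i=(\sigma_i)_+,\qquad y_i=(\sigma_i'-x_i)_+,\qquad z_{ij}=\tfrac1{16}\big(\sigma_{ij}-2(x_i-x_j)\big)_+.$$

The map $\Xi$ is continuous and positively homogeneous. Moreover,

$$V:=\max_{\|\sigma\|_\infty\le1}\|\Xi(\sigma)\|=k+\frac1{16}\max_{x\in[0,1]^k}\sum_{(i,j)}\big(1-2(x_i-x_j)\big)_+=k+\frac{2m+\omega}{16}.$$

Indeed, the sum is convex in $x$, and at a vertex of the cube an edge contributes 3 if it is cut and 2 otherwise.

We claim that $\rho=1/V$ for $q=0$. Let $\sigma$ attain $V$. A solution $\xi$ of $\mathrm{LCP}(M-\sigma e^T/V,-\sigma/V)$ would equal $\Xi(s\sigma)$ with $s=(1+\|\xi\|)/V$. This would give $\|\xi\|=1+\|\xi\|$, so $\rho\le1/V$. Conversely, if $\|(E,p)\|<1/V$, then $\xi\mapsto\Xi(-E\xi-p)$ maps a large ball into itself. Its fixed points solve $\mathrm{LCP}(M+E,p)$, and Brouwer's theorem proves the claim.

Since $k\le2m\le4\omega$, we have $16/\rho=16k+2m+\omega\le69\omega$. A relative error $\eta$ in $1/\rho$ therefore yields $\omega$ with relative error at most $69\eta$.

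**(c)** The unit vectors of $R\times R^{n-1}_+$ form two simplices, and $\varphi$ is a maximum of $n+2$ linear functions. By Lemma 2.1, two linear programs give $\delta$. For $N=1$, Theorem 2.2 yields $\delta^2/6\le\rho\le\delta$, which is an estimate of exponent 2.

For the hardness statement we reduce from 3-SAT. We use two known devices: iterating a tent map by means of positive parts (see [19]), and making a triangular matrix monotone by diagonal scaling (see [5]).

*Step 1: encoding the formula.* Take a formula in the variables $X_1,\dots,X_k$. Add a new variable $X_0$ and the clause $X_0\vee\neg X_0$. For $u\in R$ put $u_0=u$ and $u_{i+1}=3|u_i|-6$. For the literals $\ell$ and the clauses $Q$ define

$$y_{X_i}=(u_i)_+,\quad y_{\neg X_i}=(-u_i)_+,\quad v_Q=\Big(1-\sum_{\ell\in Q}y_\ell\Big)_+,\quad\beta(u)=\Big(1-\sum_Qv_Q\Big)_+.$$

The function $\beta$ is even, and $\beta(0)=0$ because of the added clause.

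If the formula is unsatisfiable, then $\beta\equiv0$. Indeed, the assignment that makes $X_i$ true exactly when $u_i>0$ violates some clause $Q$, and then $v_Q=1$.

If the formula is satisfiable, fix a satisfying assignment. Put $u_k=\pm1$ and, going backwards, $u_i=\pm(u_{i+1}+6)/3$, with the plus sign exactly when the variable with that index is true. Then $1\le|u_i|\le3$ for all $i$, so every $v_Q$ vanishes. Hence $\beta(\pm u^*)=1$ for some $u^*\in[1,3]$.

*Step 2: the monotone problem.* List the numbers $y_\ell$, $v_Q$, $\beta$ in their order of computation as $w_1,\dots,w_m$, and put $w_0=u$. Since $|u_i|=y_{X_i}+y_{\neg X_i}$, we have

$$w_j=\Big(d_j+\sum_{i<j}a_{ji}w_i\Big)_+,\qquad|a_{ji}|\le3,\quad|d_j|\le6.$$

Let $\theta=1/(12m)$ and $\mu=\theta^{m+2}$. Define $G(z)=Az+b$ for $z=(z_0,\dots,z_m)$ by

$$G_0=z_0+\theta^{m+1}-2\theta z_m,\qquad G_j=z_j-\theta^jd_j-\sum_{i<j}\theta^{j-i}a_{ji}z_i\quad(j\ge1).$$

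The diagonal entries of $A$ equal 1. In each row and each column, the moduli of the other entries sum to at most $1/4$. So $A$ is positive definite. Also $\|b\|_\infty\le1/2$.

On $K=R\times R^m_+$, the problem $\mathrm{VI}(A,b,K)$ consists of the equation $G_0(z)=0$ and the equations

$$z_j=(z_j-G_j(z))_+\qquad(j\ge1). \tag{2.7}$$

For $z_0=u$, the unique solution of (2.7) is $z_j(u)=\theta^jw_j$. At this point $G_0=u+\theta^{m+1}(1-2\beta(u))$.

For $t\in(0,1)$ put $W=\mathrm{diag}(t,1,\dots,1)$, $M=WAW$ and $q=Wb$. Then $M$ is positive definite and $\|(M,q)\|=1$. The substitution $z=Wx$ turns $\mathrm{VI}(M+E,q+p,K)$ into $\mathrm{VI}(A',b',K)$, where $A'=A+W^{-1}EW^{-1}$ and $b'=b+W^{-1}p$. Write $G'(z)=A'z+b'$.

*Step 3: if the formula is unsatisfiable, then $\rho\le t^2$.* Replace the entry $M_{00}=t^2$ by zero. This leaves (2.7) unchanged, and $G_0'=\theta^{m+1}\ne0$ at all solutions of (2.7).

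*Step 4: if the formula is satisfiable, then $\rho\ge\mu t$.* Let $\|(E,p)\|\le\mu t$. All entries of $A'-A$ and $b'-b$ have modulus at most $\mu$, except possibly the $(0,0)$ entry.

Fix $z_0=u\in[-3,3]$ and consider (2.7) with $G'$ in place of $G$. Its right side is a contraction of $R^m$ in the maximum norm, with constant at most $1/4+m\mu\le1/2$. So it has a unique solution $z'(u)$, which is continuous in $u$.

Induction on $j$ in (2.7) gives $|z_j(u)|\le3$. The contraction therefore moves $z(u)$ by at most $(3m+4)\mu\le7m\mu$, and

$$\|z'(u)-z(u)\|_\infty\le14m\mu\le1.$$

It follows that

$$\begin{aligned}\big|G_0'(z'(u))-A_{00}'u-\theta^{m+1}(1-2\beta(u))\big|&\le28\theta m\mu+4m\mu+\mu\\&\le8m\mu=\tfrac23\theta^{m+1}.\end{aligned}$$

Thus $G_0'(z'(u))$ is positive at $u=0$. Whatever $A_{00}'$ is, one of the points $u=\pm u^*$ satisfies $A_{00}'u\le0$, and there $G_0'(z'(u))$ is negative. The intermediate value theorem gives a solution.

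*Step 5.* Suppose there is an estimate of exponent $\kappa<2$ with constant $C$. Take $t=\mu^\nu$, where the integer $\nu$ is so large that $Ct^2<(\mu t)^\kappa$. Since $\mu\le1/2$, we can choose $\nu$ depending only on $C$ and $\kappa$, and the data then have polynomial size. The estimate returns $r\ge\mu t$ for satisfiable formulas and $r<\mu t$ for unsatisfiable ones. So it decides 3-SAT.

**(d)** Solvability of general LCPs is NP-complete [2]. We need a version with nonnegative matrices and robust solutions. For a 3-SAT formula in $k$ variables, introduce unknowns $x_\ell$, $y_i$, $z_Q$ for its literals, variables and clauses. Let the corresponding coordinates of $F$ be

$$x_\ell+2x_{\neg\ell}-1,\qquad ty_i+x_{X_i}+x_{\neg X_i}-\tfrac56,\qquad tz_Q+\sum_{\ell\in Q}x_\ell-\tfrac12.$$

For $0<t<1$ the matrix is nonnegative with positive diagonal, hence strictly copositive, and $\|(M,q)\|=2$.

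At a solution, the first group of conditions forces each pair $(x_{X_i},x_{\neg X_i})$ to be $(1,0)$, $(0,1)$ or $(\frac13,\frac13)$. If $t$ is replaced by 0, the second group excludes $(\frac13,\frac13)$, and the third forces a satisfying assignment. So $\rho\le t$ for an unsatisfiable formula.

Given a satisfying assignment, set $x_\ell=1$ for the $k$ true literals and set all other unknowns to zero. The principal submatrix on these literals is the identity. Their coordinates of $F$ vanish, and all other coordinates are at least $1/6$. After a perturbation of size $\varepsilon\le1/(72k)$, the same $k$ equations have a solution with the same support, within $3k\varepsilon$ of this point in the maximum norm. The other coordinates of $F$ change by at most $12k\varepsilon\le1/6$. Hence $\rho\ge1/(72k)$.

Divide the data by 2 and choose a rational $t<(144k)^{-\kappa}/C$ of polynomial size. An estimate of exponent $\kappa$ with constant $C$ then decides 3-SAT. □

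We do not know the best approximation factor for monotone LCPs between the values in (a) and (b).

## 3. Examples

The first two examples use the entrywise setting, with $e=(1,\dots,1)^T$ and $c=1$.

**Example 3.1.** Let $0<r\le d\le N$ and

$$\Delta=R^2_+,\qquad M=\begin{bmatrix}N&-r\\d&r\end{bmatrix},\qquad q=0.$$

Then $\|(M,q)\|=N$ and $M$ is strictly copositive. It is positive semidefinite exactly when $(d-r)^2\le4Nr$, that is, when

$$r\ge r_0:=(\sqrt{N+d}-\sqrt N)^2.$$

On the unit simplex, $\varphi(v)=\max\{Nv_1+dv_2,\ r(v_2-v_1)\}$. So $\delta=d$ by Lemma 2.1.

Replace the second column of $M$ by zero and $q$ by $(0,-r)^T$. Feasibility now requires $x_1>0$, while complementarity requires $Nx_1^2=0$. Hence $\rho\le r$. For $r=r_0$ the lower bound in Theorem 2.2 is attained.

Next take $d=N$. For $0\le t<N$, the point $(t/(N-t),0)^T$ solves the test problem, so $\tau\ge N$. Since now $r_0=(3-2\sqrt2)N$, the choice $r=r_0$ attains the lower bound in Theorem 2.1.

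Letting $r\to0$ instead, we get $\rho\to0$ while $\delta=N\le\tau$. So "positive semidefinite" cannot be replaced by "copositive plus" in Theorem 2.1 or Theorem 2.2, and some further constant such as $\Lambda$ is needed in Remark 2.3.

Both upper bounds are attained for $\Delta=R_+$, $M=d$ and $q=-N$, where $\rho=\tau=\delta=d$.

**Example 3.2.** Let $\lambda=1+\sqrt2$, $b>0$ and

$$\Delta=\{x\in R^2_+:\ \lambda x_1+x_2\ge\lambda b\},\qquad M=0,\qquad q=e.$$

The point $(b,0)^T$ solves the test problem for $t=1/(1+b)$, so $\tau\ge1/(1+b)$. Take

$$E=\varepsilon\begin{bmatrix}1&-1\\-1&-1\end{bmatrix},\qquad\varepsilon>\frac1{\lambda b}.$$

Suppose that $x$ solves $\mathrm{VI}(E,e,\Delta)$, and put $w=Ex+e$. Since $(0,1)^T$ is a recession direction, $w_2=1-\varepsilon(x_1+x_2)\ge0$. Hence $x_2<\lambda b$, and so $x_1>0$. The direction $(-1,\lambda)^T$ is therefore feasible at $x$, which gives $\lambda w_2-w_1\ge0$. But $\lambda+1=\lambda(\lambda-1)$, so

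$$\lambda w_2-w_1=(\lambda-1)\big(1-\varepsilon(\lambda x_1+x_2)\big)<0.$$

This contradiction shows that the perturbed quadratic function has no stationary point on $\Delta$, and hence no local minimizer. We have $\varepsilon/\tau\le\varepsilon(1+b)$, and for large $b$ the right side can be made arbitrarily close to $1/\lambda=\sqrt2-1$. Thus the second constant in Theorem 2.1 is sharp.

**Example 3.3.** Finally we return to the Euclidean norm of [18]. Let $0<d<1$ and

$$\Delta=R^2_+,\qquad M=\begin{bmatrix}1&0\\d&d^2/4\end{bmatrix},\qquad q=0.$$

Here $\langle Mx,x\rangle=(x_1+dx_2/2)^2$, and $\varphi(v)=\|M^Tv\|$ for $v\ge0$. Lemma 2.1 gives $d\le\delta\le d\sqrt{1+d^2/16}$. Replacing the entry $d^2/4$ by zero and $q$ by $(0,-d^2/4)^T$ produces an unsolvable problem, as in Example 3.1. So $\rho\le d^2/4$.

As $d\to0$ we have $N\to1$, and the ratio of $\rho$ to the lower bound in Theorem 2.2 tends to 1. In the Euclidean norm too, the best $\varepsilon$ in Tam's theorem can be asymptotically as small as $\delta^2/(4N)$.
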